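# An iterated-logarithm dimension threshold for the ensemble quantile classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble quantile classifier is known to be consistent when a quantile level and a weight are fitted to each of a fixed number $p$ of variables. This paper determines how fast $p$ may grow with the sample size $n$. For independent continuous noise variables and unpenalized joint fitting, it is proven that the minimal training loss converges to $(h-\gamma)_+$, where $h$ is the entropy of the label and $\gamma=\lim p\log\log n/n$. The training loss on pure noise can therefore vanish even though $p/n\to0$. When $\gamma=0$, training errors converge uniformly to test errors for all inputs that are independent within classes. When $\gamma>0$, an example with such inputs is constructed in which the classifier has the Bayes optimal form, yet no method can approach the Bayes error. For arbitrarily dependent inputs, uniform convergence holds when $p\log n=o(n)$, and this condition cannot be weakened.

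## 1 Introduction

A label $y\in\{0,1\}$ is to be predicted from an input $x=(x_1,\dots,x_p)$, using $n$ independent training observations. Let $q_{k,j}(\theta)$ be the $\theta$-quantile of $x_j$ in class $k$, and let $\rho_\theta(u)=u(\theta-\mathbf 1\{u<0\})$. The quantile-based classifier of Hennig and Viroli (2016), which generalizes the median classifier of Hall et al. (2009), adds up the differences
$$
Q_{j,\theta}(x_j)=\rho_\theta\big(x_j-q_{0,j}(\theta)\big)-\rho_\theta\big(x_j-q_{1,j}(\theta)\big).
$$
The ensemble quantile classifier (EQC) of Lai and McLeod (2019) gives each variable its own level and weight. It predicts class 1 when
$$
S(x)=\beta_0+\sum_{j=1}^p\beta_jQ_{j,\theta_j}(x_j) \tag{1}
$$
is positive.

Lai and McLeod showed that (1) is Bayes optimal for suitable independent asymmetric Laplace inputs. For fixed $p$, their Theorem 2 states that the minimal training loss converges to the minimal population loss. On this basis they suggested fitting the levels by training loss, in place of cross-validation, when $n$ is large relative to $p$. Berrettini et al. (2024) proved consistency of a related variable-wise classifier, also for fixed $p$, and left growing $p$ for further work.

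The score (1) has $2p+1$ parameters, which suggests that $p=o(n)$ should be enough. Counting the possible positions of the sample quantiles suggests $p\log n=o(n)$. For independent inputs the correct condition turns out to be $p\log\log n=o(n)$.

Two lines of earlier work come closest. The first concerns fixed features, for which balanced random labels become linearly separable at $p/n=1/2$ (Cover, 1965; Candès and Sur, 2020). Xu et al. (2025) used the replica method to study how variable selection raises this capacity. Selecting among independent Gaussian features is understood rigorously in sparse regression coding (Venkataramanan and Tatikonda, 2017) and sparse generalized linear models (Luneau et al., 2020). The second line concerns the choice of a cut point in one variable. This inflates the log-likelihood by about $\log\log n$ (Darling and Erdős, 1956; see also Miller and Siegmund, 1982), and the same term appears in minimax rates for step functions (Gao et al., 2020).

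Neither line gives the answer for EQC. Its candidate features are strongly correlated, non-Gaussian and computed from the labels, and its weights may have very different magnitudes. It is shown here that on independent noise the gains of $\log\log n$ from the separate variables nevertheless add up, with constant exactly one, until the loss reaches zero.

Section 2 introduces the notation. Section 3 gives the limit of the training loss and the matching uniform convergence theorem. Section 4 constructs two examples, one for dependent inputs and one that applies to every learning method. The proofs are in the appendices.

## 2 EQC with variable-wise levels

### 2.1 Ramp scores

Put $[x]_a^b=\min\{\max\{x,a\},b\}$. For $a\le b$,
$$
\rho_\theta(x-a)-\rho_\theta(x-b)=[x]_a^b-\theta a-(1-\theta)b .
$$
Hence (1) belongs to the class $\mathcal R$ of *ramp scores*
$$
S(x)=\beta_0+\sum_{j=1}^p\beta_j[x_j]_{a_j}^{b_j},\qquad \beta_j\in\mathbb R,\quad a_j\le b_j .
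$$
Quantiles are defined by $\inf\{x:F(x)\ge\theta\}$. When the within-class sample quantiles are used, the features are written $\hat Q_{j,\theta}$ and (1) is called an *EQC score*.

### 2.2 Minimal training loss

The prior probability $\pi=\Pr(y=1)\in(0,1)$ is fixed. The dimension and the input distributions may depend on $n$. Population and sample averages are denoted by $P$ and $P_n$. The binomial loss is $\ell(y,s)=\log(1+e^s)-ys$.

Let $\Psi_n^*(\tau)$ be the infimum of $P_n\ell(y,S)$ over EQC scores with all levels in $[\tau,1-\tau]$ and arbitrary real weights. Let $e_n^*(\tau)$ be the corresponding minimal training error. The choice $\tau=1/n$ places no restriction on the levels, since it already includes the smallest and largest observations in each class.

Write $h(t)=-t\log t-(1-t)\log(1-t)$, and define $D(\gamma)\in[0,1/2]$ by
$$
h\big(D(\gamma)\big)=\big(h(\pi)-\gamma\big)_+ .
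$$
This is the distortion-rate function of a Bernoulli source.

## 3 Asymptotic consistency with growing dimension

Two assumptions are used. The second is a special case of the first.

**Assumption 1.** Within each class, $x_1,\dots,x_p$ are independent.

**Assumption 2.** The variables $x_1,\dots,x_p,y$ are independent, and each $x_j$ has a continuous distribution function.

Under Assumption 2 the minimal population loss is $h(\pi)$. It is attained with $\beta_1=\dots=\beta_p=0$. Gaussian noise, for example, also satisfies the continuity and boundedness assumptions of Lai and McLeod.

**Theorem 1.** *Suppose that Assumption 2 holds, that $1/n\le\tau=\tau_n\to0$, and that*
$$
\frac{p\,\log\log(1/\tau)}{n}\to\gamma\in[0,\infty].
$$
*Then, in probability,*
$$
\Psi_n^*(\tau)\to\big(h(\pi)-\gamma\big)_+,\qquad e_n^*(\tau)\to D(\gamma).
$$

With unrestricted levels, the conclusion of Lai and McLeod's Theorem 2 therefore holds for such noise if and only if $p\log\log n=o(n)$. For balanced classes, the training loss vanishes once $p\ge n/\log_2\log n$.

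Theorem 1 also measures the benefit of excluding extreme levels. If $\tau$ is fixed, then $p=o(n)$ suffices for $\Psi_n^*(\tau)\to h(\pi)$, by comparison with a sequence $\tau_n$ that decreases slowly enough.

The next theorem shows that the same growth condition suffices when the inputs carry signal. It requires no continuity, moments or bounds on the weights.

**Theorem 2.** *Let $\phi(y,s)$ be a fixed bounded loss that is monotone in $s$ for each $y$, such as the 0-1 loss or a truncated binomial loss. Then*
$$
\sup_{S\in\mathcal R}\big|P_n\phi(y,S)-P\phi(y,S)\big|\to0
$$
*in probability under either of the following conditions:*

*(a) Assumption 1 holds and $p\log\log n=o(n)$;*

*(b) $p\log n=o(n)$.*

Part (b) is a routine counting bound, included for comparison. Theorem 1 shows that the growth condition in (a) cannot be weakened, even if attention is restricted to EQC scores.

## 4 Two examples

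### 4.1 Duplicated inputs

The growth condition in (b) cannot be weakened either. Listing every noise variable twice is enough to replace $\log\log n$ by $\log n$, and no extreme levels are needed.

**Theorem 3.** *Let $p$ be even and $x_{2j}=x_{2j-1}$ for all $j$, where $x_1,x_3,\dots,x_{p-1},y$ satisfy Assumption 2. If $p\log n/n\to\gamma\in(0,\infty]$, then*
$$
\Psi_n^*(1/4)\le\big(h(\pi)-\gamma/4\big)_++o_P(1),\qquad e_n^*(1/4)\le D(\gamma/4)+o_P(1).
$$

### 4.2 A model in which EQC is Bayes optimal

Theorem 1 concerns one method of fitting. It leaves open whether regularization, cross-validation or a different classifier could avoid the iterated logarithm.

Take $\pi=1/2$. Let $\mathcal M_p$ be the set of distributions that satisfy Assumption 1, have continuous quantile functions, and have a log-likelihood ratio of the form (1). Let $\mathcal E_n$ be the minimax expected excess of the test error over the Bayes error on $\mathcal M_p$, where all learning methods are allowed. The standard normal distribution function is denoted by $\Phi$.

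**Theorem 4.** *Suppose that $p\log\log n/n\to\gamma\in[0,\infty]$. If $\gamma=0$, then $\mathcal E_n\to0$.*

*If $\gamma>0$ and $0<d<\sqrt{8\gamma}$, there is a finite subset of $\mathcal M_p$ on which the Bayes error tends to $\Phi(-d/2)$, while every method has average test error at least $1/2-o(1)$. Consequently,*
$$
\liminf_{n\to\infty}\mathcal E_n\ge\Phi\big(\sqrt{2\gamma}\big)-\tfrac12 .
$$

In this example $\beta_1=\dots=\beta_p=1$, so the difficulty comes from not knowing the levels.

## 5 Discussion and conclusion

With variable-wise levels and inputs that are independent within classes, the condition $p\log\log n=o(n)$ governs both uniform convergence and the possibility of learning the Bayes rule over $\mathcal M_p$. Without independence, uniform convergence in the worst case requires $p\log n=o(n)$.

Several limitations should be noted. Theorems 1 and 3 concern unpenalized joint fitting, and do not describe the cross-validated algorithm with a common level. They give vanishing training error for large $\gamma$, but exact separation of the sample is not proved. The constants in Theorems 3 and 4 are not claimed to be sharp, and the example in Theorem 4 is not an asymmetric Laplace model. Finally, $\log\log n$ grows so slowly that the limits should not be read as numerical approximations for moderate $n$.

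## Appendix

## A Cells, types and flattenings

The abbreviation w.h.p. means with probability tending to one. Sauer's lemma is used in its usual form, as are symmetrization, contraction and the standard concentration inequalities (Boucheron et al., 2013).

Independent inputs are represented as $x_j=F_j^{-1}(u_j)$, with $u$ uniform on $(0,1)^p$. The *knots* of the ramp $[x_j]_a^b$ are $F_j(a)$ and $F_j(b)$. As a function of $u_j$, the ramp is monotone, equals $F_j^{-1}(u_j)$ between its knots, and is constant on either side. This remains true when $F_j$ has atoms.

Put $\Lambda=\log\log(1/\tau)$. In this appendix it is assumed that $p\Lambda=O(n)$, so that $p=o(n)$. After passing to a subsequence, one of two cases holds for all $n$:

- In the *trimmed* case, $\tau\ge n^{-1/2}$. Set $t_0=\tau/2$.
- In the *full* case, $\tau<n^{-1/2}$ and $\Lambda=\log\log n+O(1)$. Set $t_0=\sqrt{\log n}/n$.

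Fix $\eta\in(0,1/2]$. Define $v_l$ by $\log\{v_l/(1-v_l)\}=l\eta$ for $|l|\le l_0$, where $l_0$ is the least integer with $v_{-l_0}\le t_0$. The $N=2l_0$ intervals $(v_{l-1},v_l]$ are called *cells*. The rest of $[0,1]$ forms the two *tails*. Every cell $J=(v,v']$ satisfies
$$
|J|=(e^\eta-1)\,v(1-v'),\qquad n|J|\ge c_\eta\sqrt{\log n}, \tag{2}
$$
and $\log N=\Lambda+O_\eta(1)$.

In the full case every ramp score is *admitted*. In the trimmed case a score is admitted if all its knots lie in cells.

Suppose that $T_j$ sample values of $u_j$ fall in the tails. They divide the tails into $T_j+2$ *gaps*. The *type* of a ramp records the cell or gap that contains each knot. A score has a vector of $p$ types.

Let $S=\beta_0+\sum_jf_j(u_j)$ be a ramp score. On each cell that contains a knot of $f_j$, replace $f_j$ by its value at the left endpoint, and call the result $g_j$. Any function $G=\text{constant}+\sum_jg_j$ is a *flattening* of $S$.

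Two counting facts hold on any sample of size $n'$ with $n\le n'=O(n)$.

**(F1)** The type of $f_j$ splits the sample into at most five groups. On one group $g_j$ is a multiple of $x_j$, and on each of the others it is constant. Thus flattenings with a given type vector lie, on the sample, in a fixed space of dimension at most $6p+1$. By Sauer's lemma they induce at most $\{en'/(6p+1)\}^{6p+1}=e^{o(n)}$ sets of the form $\{G>c\}$.

**(F2)** The number of admitted type vectors is at most $N^{2p}$ in the trimmed case and $\prod_j(N+T_j+2)^2$ in the full case. In the full case the $T_j$ are independent and $\mathbb ET_j^2=O(\log n)$. In both cases the expected number is therefore at most $\exp\{2p\Lambda+o(n)\}$.

## B Proofs of the theorems

The proofs use Lemmas 5–8, which are stated and proved in Appendix C. For a function $W$ with values in $(0,1)$, write $W(1\mid s)=W(s)$ and $W(0\mid s)=1-W(s)$. Also put $\pi_1=\pi$ and $\pi_0=1-\pi$.

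### Proof of Theorem 1

*Lower bounds.* It may be assumed that $\gamma<h(\pi)$. Let $W$ be a fixed step function with values in $(0,1)$, formed from finitely many indicators $\mathbf 1\{s>c\}$. Put $\ell_W(y,s)=-\log W(y\mid s)$. It will be shown that
$$
\inf_S P_n\ell_W(y,S)\ge h(\pi)-\gamma-o_P(1), \tag{3}
$$
where $S$ ranges over EQC scores with levels in $[\tau,1-\tau]$.

Fix $\epsilon>0$ and take $\eta$ from Lemma 5. By Lemma 6, w.h.p. all these scores are admitted, and their type vectors lie in a list of size at most $e^{n(\gamma+\epsilon)}$. The list depends only on the inputs. By (F1), flattenings with listed types produce at most $e^{n(\gamma+2\epsilon)}$ vectors $(W(G(u_i)))_{i\le n}$.

Given the inputs, for each such vector the ratio
$$
\prod_i W\big(y_i\mid G(u_i)\big)/\pi_{y_i}
$$
has mean one. By Markov's inequality and a union bound, w.h.p. none of the ratios exceeds $e^{n(\gamma+3\epsilon)}$. Since $-P_n\log\pi_y\to h(\pi)$, all these flattenings then satisfy
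$$
P_n\ell_W(y,G)\ge h(\pi)-\gamma-4\epsilon .
$$
By Lemma 5, with probability at least $1-\epsilon$ every admitted $S$ has a flattening whose loss differs from its own by at most $C_W\epsilon$. This proves (3).

For every $\epsilon>0$ there is a step function with $\ell_W\le\ell+\epsilon$. It is obtained by finely rounding $e^{-\epsilon}/(1+e^{-s})+(1-e^{-\epsilon})/2$. This gives the lower bound for $\Psi_n^*$.

For $0<D'<D(\gamma)$, take $W(s)=D'+(1-2D')\mathbf 1\{s>0\}$. A score with training error at most $D'$ would have $P_n\ell_W\le h(D')<h(\pi)-\gamma$. By (3), w.h.p. no such score exists. This gives the lower bound for $e_n^*$.

*Upper bounds.* Constant scores suffice when $\gamma=0$. When $\gamma=\infty$, variables can be discarded until $\gamma=1>h(\pi)$. So let $0<\gamma<\infty$, and put
$$
t_m=e^{-m\Lambda},\qquad
\xi_m(u)=\frac{\mathbf 1\{u>t_m\}-(1-t_m)}{\sqrt{t_m(1-t_m)}},\qquad 1\le m\le M, \tag{4}
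$$
where $M$ is the largest integer with $t_M\ge\max(\tau,n^{-1/2})$. Then $\log M\sim\Lambda$. Distinct $\xi_m$ have correlation at most $e^{-\Lambda/2}$, and $\|\xi_m\|_\infty\le n^{1/4}=o(\sqrt p)$. These functions therefore satisfy the conditions of Lemma 7 with $\nu=p$.

Let $J_m=[t_m(1-n^{-1/8}),\,t_m(1+n^{-1/8})]$. Given class sizes of order $n$, a sample $t_m$-quantile of $u_j$ falls outside $J_m$ with probability at most $2e^{-cn^{1/4}}$. Hence w.h.p. both knots of $\hat Q_{j,t_m}$ lie in $J_m$ for all $j,m$.

The two knots are almost surely distinct. Some affine function $\hat g_{j,m}$ of $\hat Q_{j,t_m}$ therefore rises from 0 to 1. The difference $\hat g_{j,m}-\mathbf 1\{u_j>t_m\}$ vanishes outside $J_m$, is bounded by 1, and has total variation at most 2.

For $\mathbf m=(m_1,\dots,m_p)$, define the EQC score
$$
\hat Z_{\mathbf m}=\sum_jw_j\Big(\hat g_{j,m_j}-\int_0^1\hat g_{j,m_j}\Big),\qquad
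w_j=\{p\,t_{m_j}(1-t_{m_j})\}^{-1/2}.
$$
Let $Z_{\mathbf m}=p^{-1/2}\sum_j\xi_{m_j}(u_j)$. Since $\sum_jw_j^2|J_{m_j}|\le4n^{-1/8}$, Lemma 8 gives $\max_{\mathbf m}P_n|\hat Z_{\mathbf m}-Z_{\mathbf m}|\to0$ in probability. Lemma 7 now gives both upper bounds. ∎

### Proof of Theorem 2

A bounded monotone function is, up to an affine change, a mixture of indicators of half-lines. Also, $\mathcal R$ is closed under shifts and negation. After conditioning on the labels, it is therefore enough to prove uniform convergence of $P_n\mathbf 1\{S>0\}$ for a sample from one class.

For (a), use the full case with $\tau=1/n$. Fix $\epsilon$ and take $\eta$ from Lemma 5. Let $\Pi$ be the number of sets $\{G>0\}$ induced on the sample by flattenings. By (F1) and (F2), $\mathbb E\Pi=e^{o(n)}$. Symmetrization, Lemma 5 and the maximal inequality for a finite class give
$$
\mathbb E\sup_{S\in\mathcal R}\big|(P_n-P)\mathbf 1\{S>0\}\big|
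\le4\epsilon+2\,\mathbb E\sqrt{2\log(2\Pi)/n}=4\epsilon+o(1).
$$

For (b), record the positions of all $a_j,b_j$ among the observations. On the sample, ramp scores then lie in at most $(n+1)^{2p}$ spaces of dimension at most $4p+1$. They induce $\exp\{O(p\log n)\}=e^{o(n)}$ sets, and the same maximal inequality applies. ∎

### Proof of Theorem 3

By discarding pairs, assume that $\gamma<\infty$. Put
$$
\nu=p/2,\qquad M=\lfloor\sqrt n/\log n\rfloor,\qquad t_m=\tfrac14+\tfrac m{2M}\quad(0\le m\le M).
$$
For $1\le m\le M$, let $\xi_m$ be the standardized version of $\mathbf 1\{u>t_{m-1}\}-\mathbf 1\{u>t_m\}$. The correlations equal $-1/(2M-1)$, the sup norms are at most $\sqrt{2M}=o(\sqrt\nu)$, and $\nu\log M/n\to\gamma/4$.

Let $J_m$ be the interval centred at $t_m$ with half-width $n^{-1/2}(\log n)^{3/4}$. By Hoeffding's inequality, w.h.p. all sample $t_m$-quantiles lie in $J_m$ on the uniform scale, for every $m$.

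Construct $\hat Z_{\mathbf m}$ as in the proof of Theorem 1. For the $j$th pair, use level $t_{m_j-1}$ on one copy and level $t_{m_j}$ on the other, with opposite signs. Then $\hat Z_{\mathbf m}-Z_{\mathbf m}$ is a sum of two functions of the form in Lemma 8. For each of them,
$$
\sum_jw_j^2|J_j|=O\big(Mn^{-1/2}(\log n)^{3/4}\big)\to0 .
$$
Lemmas 8 and 7 complete the proof. ∎

### Proof of Theorem 4

If $\gamma=0$, minimize the training error over $\mathcal R$, which contains the Bayes score. Theorem 2(a) holds along every sequence of distributions, so $\mathcal E_n\to0$.

Now let $\gamma>0$. The use of geometrically spaced alternatives follows the change-point lower bounds of Gao et al. (2020). Take $t_m$ and $\xi_m$ from (4) with $\tau=1/n$, and put $\kappa=d/(2\sqrt p)$.

*Construction.* Fix $m$ and write $t=t_m$. The function $\kappa\xi_m$ takes two values, $-c_-$ and $c_+$. They satisfy $c_-t=c_+(1-t)$, and $c_\pm\to0$ uniformly in $m$. Put
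$$
w=\frac{2c_-t}{2+c_-+c_+}=o(t).
$$
Define $\zeta_m$ by replacing the jump of $\kappa\xi_m$ with linear interpolation on the band $[t-w,t+w]$. Then $\int\zeta_m=0$ and, uniformly in $m,m'$,
$$
\int\zeta_m\zeta_{m'}=\kappa^2\big(\mathbf 1\{m=m'\}+o(1)\big). \tag{5}
$$

Give $u$ the density $1-\zeta_m$ in class 0 and $1+\zeta_m$ in class 1. The choice of $w$ ensures that
$$
(t-w)(1+c_-)=1-(1-t-w)(1+c_+).
$$
Call this number $\theta_m$. The $\theta_m$-quantiles of the two classes are then $t-w$ and $t+w$.

The log-likelihood ratio $\lambda_m=\log\{(1+\zeta_m)/(1-\zeta_m)\}$ is continuous, strictly increasing on the band, and constant on either side. The $M$ bands are disjoint. There is therefore a single continuous, strictly increasing function $\psi$ such that $\psi-\lambda_m$ is constant on the $m$th band for every $m$. For $x=\psi(u)$, the log-likelihood ratio equals $Q_{\theta_m}(x)$ plus a constant.

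Use this construction independently in the $p$ coordinates, with indices $m_1,\dots,m_p$. Every resulting distribution lies in $\mathcal M_p$. The total log-likelihood ratio is a sum of uniformly small independent terms. Its mean tends to $\pm d^2/2$ in the two classes, and its variance tends to $d^2$. The Bayes error thus tends to $\Phi(-d/2)$.

*Lower bound.* Draw the indices independently and uniformly. They remain independent under the posterior, with weights
$$
\omega_{jm}=\frac{L_{jm}}{M\bar L_j},\qquad
L_{jm}=\prod_i\{1+(2y_i-1)\zeta_m(u_{ij})\},\qquad
\bar L_j=\frac1M\sum_mL_{jm}.
$$
At the true index, $\log L_{jm_j}$ has variance $O(n\kappa^2)$ and mean
$$
\big(\tfrac12+o(1)\big)n\kappa^2=\Big(\frac{d^2}{8\gamma}+o(1)\Big)\log M .
$$
Since $d^2<8\gamma$, Chebyshev's inequality gives $L_{jm_j}/M\to0$ in probability.

The average $\bar L_j$ is the density of the labels and the $j$th column under the prior mixture, relative to fair labels and independent uniform inputs. Hence $\Pr(\bar L_j\le\delta)\le\delta$ for every $\delta>0$. It follows that
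$$
\mathbb E\sum_m\omega_{jm}^2=\mathbb E\,\omega_{jm_j}\to0 .
$$

Put $\bar\zeta_j=\sum_m\omega_{jm}\zeta_m$. By (5), $\mathbb E\sum_j\int\bar\zeta_j^2=o(p\kappa^2)=o(1)$. The posterior predictive densities of the two classes are $\prod_j(1\pm\bar\zeta_j)$. Their Hellinger affinity is
$$
\prod_j\int\sqrt{1-\bar\zeta_j^2}\ \ge\ 1-\sum_j\int\bar\zeta_j^2 .
$$
Their total variation distance therefore tends to zero in mean, and every method has average error at least $1/2-o(1)$. Letting $d\uparrow\sqrt{8\gamma}$ gives the bound on $\mathcal E_n$. ∎

## C Auxiliary lemmas

The first lemma shows that flattening changes few predictions on the sample, whatever the weights.

**Lemma 5.** *Let the inputs be independent and let $p\Lambda\le\Gamma n$. For every $\epsilon>0$ there is an $\eta>0$, depending only on $\epsilon$ and $\Gamma$, with the following property. For large $n$, with probability at least $1-\epsilon$, every admitted ramp score $S$ has a flattening $G$ such that*
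$$
\sup_cP_n\big(\mathbf 1\{S>c\}\ne\mathbf 1\{G>c\}\big)\le\epsilon .
$$

*Proof.* The terms of $S$ are divided at a scale that depends on $S$. This is in the spirit of the critical index of Servedio (2007).

For $S=\beta_0+\sum_jf_j$ and independent uniform variables $u,u'$, put
$$
V(s)=\sum_j\mathbb E\min\big\{1,\ (f_j(u)-f_j(u'))^2/s^2\big\},\qquad s>0 .
$$
The inequality of Esseen (1968) for sums of independent variables states that
$$
\sup_cP(c\le S\le c+s)\le C_0V(s)^{-1/2}, \tag{6}
$$
where $C_0$ is absolute. The function $V$ is continuous and decreases to zero. If $V(0+)>\eta^{-1/2}$, choose $s>0$ with $V(s)=\eta^{-1/2}$. Otherwise take $s=0$, interpreting the formulas below as limits.

For a cell $J=(v,v']$ that contains a knot of $f_j$, let $\Delta_{jJ}=|f_j(v')-f_j(v)|$. By monotonicity, $|f_j(u)-f_j(u')|\ge\Delta_{jJ}$ with probability at least $2v(1-v')$. Each coordinate has at most two such cells, so (2) gives
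$$
\sum_{j,J}|J|\min\{1,\Delta_{jJ}^2/s^2\}\le2\eta V(s)\le2\eta^{1/2}. \tag{7}
$$

Call $(j,J)$ *heavy* if $\Delta_{jJ}>s$, and *light* otherwise. Let $H$ be the union of the sets $\{u_j\in J\}$ over heavy pairs. Then $P(H)\le2\eta^{1/2}$. With $r_{jJ}=(f_j-g_j)\mathbf 1_J$, define
$$
R=\sum_{\text{light}}\Big(r_{jJ}-\int r_{jJ}\Big),\qquad
G=\beta_0+\sum_jg_j+\sum_{\text{light}}\int r_{jJ}.
$$
Outside $H$ one has $S=G+R$. If $s=0$, then $R=0$ and the predictions can differ only on $H$.

Suppose that $s>0$. By (7), $\sum_{\text{light}}\Delta_{jJ}^2|J|\le2\eta^{1/2}s^2$. Split $R$ into two sums, each with at most one cell per coordinate. Their variances give $P|R|\le C\eta^{1/4}s$. Lemma 8 applies by (2), and gives for large $n$
$$
\mathbb E\sup_{S:\,s>0}P_n(|R|>s)\le C_\Gamma\,\eta^{1/4}. \tag{8}
$$

At threshold $c$, the predictions can differ only on $\{|R|>s\}$ or on $H\cup\{|G-c|\le s\}$. By (6), the latter set has probability at most
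$$
P(H)+P(|R|>s)+P(|S-c|\le2s)\le C\eta^{1/4}=:\delta ,
$$
where $C\ge2$ is absolute.

It remains to bound the sample frequency of these sets uniformly. An enlarged second sample is used, as in Devroye (1982). Let $\mathcal C$ consist of all sets $H\cup\{c_1\le G\le c_2\}$ of probability at most $\delta$. Here $G$ is a flattening of an admitted score, and $H$ is formed from any subset of its knot cells. The case $s=0$ is included by taking $c_1>c_2$.

Add $\lceil n/\delta\rceil$ independent points to the sample. Given the type vector there are at most $4^p$ choices of $H$. By (F1) and (F2), the expected number of traces of $\mathcal C$ on the pooled sample is at most $e^{(2\Gamma+1)n}$ for large $n$.

Suppose that some member of $\mathcal C$ contains at least $\epsilon n/2$ original points. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $4n$ new points, and so at most $5n$ points in all. Now permute the pooled sample at random. If $5\delta<1$, a given trace of size at most $5n$ contains at least $\epsilon n/2$ of the first $n$ points with probability at most $2^n(5\delta)^{\epsilon n/2}$. Therefore
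$$
\Pr\Big(\sup_{\mathcal C}P_n\ge\epsilon/2\Big)\le2\,e^{(2\Gamma+1)n}\,2^n(5\delta)^{\epsilon n/2}.
$$
This tends to zero when $\eta$ is small enough in terms of $\epsilon$ and $\Gamma$. Decreasing $\eta$ further and applying Markov's inequality to (8) completes the proof. ∎

A general ramp has two free knots, which accounts for the factor 2 in (F2). The next lemma shows that on noise the two knots of an EQC feature move together.

**Lemma 6.** *Suppose that Assumption 2 holds, $p\Lambda=O(n)$, and $\eta$ is fixed. There is a list $\mathcal T$ of type vectors, depending only on the inputs, such that w.h.p. both of the following hold:*

- *$\log|\mathcal T|\le p\Lambda+o(n)$;*
- *every EQC score with levels in $[\tau,1-\tau]$ is admitted and has its type vector in $\mathcal T$.*

*Proof.* Condition on labels for which both class sizes are of order $n$. Let $\hat F_k$ be the empirical distribution function of $u_j$ in class $k$. Call coordinate $j$ *regular* if
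$$
\hat F_k(v_{l-1})\le\hat F_{1-k}(v_l)\quad\text{for both }k\text{ and all cells }(v_{l-1},v_l].
$$
By (2) and Bernstein's inequality, a coordinate is irregular with probability at most $CN\exp(-c\eta^2nt_0)$.

In a regular coordinate, if one sample $\theta$-quantile is at most $v_{l-1}$, then the other is at most $v_l$. The two knots thus lie in equal or adjacent members of the sequence formed by the lower tail, the cells and the upper tail.

In the trimmed case $nt_0\ge\sqrt n/2$, so w.h.p. every coordinate is regular. Also, w.h.p. $\hat F_k(v_{-l_0})<\tau$ and $\hat F_k(v_{l_0})\ge1-\tau$ for all $j,k$. All knots then lie in cells, and a list of size $(2N)^p$ suffices.

In the full case, a coordinate is irregular with probability $o(1/\log n)$. Hence w.h.p. at most $p/\log n$ coordinates are irregular. The adjacency condition allows at most $2N+(T_j+4)^2$ types in coordinate $j$, and there are at most $(N+n+2)^2$ types altogether. List all vectors that violate the adjacency condition in at most $p/\log n$ coordinates. Then
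$$
|\mathcal T|\le2^p(N+n+2)^{2p/\log n}\prod_j\{2N+(T_j+4)^2\}.
$$
The expectation of the right side is at most $(C_\eta\log n)^p$. Markov's inequality gives the result. ∎

The third lemma extends the sparse coding phenomenon mentioned in Section 1 to nearly uncorrelated, non-Gaussian features. Its proof compares the data with a planted model (Achlioptas and Coja-Oghlan, 2008), and then uses concentration as in Frieze (1990).

**Lemma 7.** *Let the sample points $u_i$ be independent and uniform on $(0,1)^\nu$, and independent of the labels. Let $\xi_1,\dots,\xi_M$ be functions on $(0,1)$ with mean zero and variance one. Suppose that*
$$
M\to\infty,\quad \frac{\nu\log M}n\to\gamma\in(0,\infty),\quad
\max_{m\ne m'}\Big|\int\xi_m\xi_{m'}\Big|\to0,\quad
\max_m\|\xi_m\|_\infty=o(\sqrt\nu).
$$
*Put $Z_{\mathbf m}=\nu^{-1/2}\sum_j\xi_{m_j}(u_j)$. Let $\hat Z_{\mathbf m}$ be data-dependent functions with $\max_{\mathbf m}P_n|\hat Z_{\mathbf m}-Z_{\mathbf m}|\to0$ in probability.*

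*Then, over the scores $b+\sigma\hat Z_{\mathbf m}$ with $b,\sigma\in\mathbb R$, the minimal training loss is at most $(h(\pi)-\gamma)_++o_P(1)$. The minimal training error is at most $D(\gamma)+o_P(1)$.*

*Proof.* Let $Z$ be standard normal. Let $W$ be continuous and bounded away from 0 and 1, with
$$
\mathbb EW(Z)=\pi,\qquad h(\pi)-\mathbb Eh(W(Z))\le\gamma .
$$
Let $Y$ have conditional distribution $W(\cdot\mid Z)$. The main step is to prove that, for bounded continuous $\phi$,
$$
X_n:=\min_{\mathbf m}P_n\phi(y,Z_{\mathbf m})\le\mathbb E\phi(Y,Z)+o_P(1). \tag{9}
$$

*An information inequality.* Write $Z=B_1$ for a Brownian motion $B$. Let $I(\alpha)$ be the mutual information between $Y$ and $B_\alpha$. Split $B_1$ into $k$ increments $b_1,\dots,b_k$ over intervals of equal length. By independence of the increments,
$$
I\Big(\frac{l+1}k\Big)-I\Big(\frac lk\Big)=I(b_{l+1};\,Y,b_1,\dots,b_l).
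$$
By exchangeability the right side is nondecreasing in $l$. Since $I$ is continuous and $I(0)=0$, it follows that
$$
I(\alpha)\le\alpha I(1)\le\alpha\gamma .
$$

*The planted model.* Let $\mathbb P_0$ be the law of the data. Under $\mathbb P_{\mathbf m}$, keep the same inputs but draw $y_i$ from $W(\cdot\mid Z_{\mathbf m}(u_i))$. The uniform mixture $\bar{\mathbb P}$ of these laws has density
$$
L=M^{-\nu}\sum_{\mathbf m'}\prod_i W\big(y_i\mid Z_{\mathbf m'}(u_i)\big)/\pi_{y_i}
$$
with respect to $\mathbb P_0$.

Fix $\mathbf m$. For $A\subseteq\{1,\dots,\nu\}$ put $\alpha=|A|/\nu$, and define
$$
Z_A=\nu^{-1/2}\sum_{j\in A}\xi_{m_j}(u_j),\qquad
W_\alpha(y\mid z)=\mathbb EW\big(y\mid z+\sqrt{1-\alpha}\,Z\big),
$$
$$
\imath_A=\sum_i\log\big\{W_\alpha(y_i\mid Z_A(u_i))/\pi_{y_i}\big\}.
$$

Suppose that $\mathbf m'$ agrees with $\mathbf m$ exactly on $A$. Along any sequence on which $\alpha$ converges, Lindeberg's theorem shows that
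$$
(Z_A,\ Z_{\mathbf m}-Z_A,\ Z_{\mathbf m'}-Z_A)
$$
converges to independent centred normal variables with variances $\alpha,1-\alpha,1-\alpha$. The function $W_\alpha(y\mid z)$ is jointly continuous in $(\alpha,z)$ and bounded below. Therefore, uniformly in $\mathbf m,\mathbf m'$ and $A$,
$$
\mathbb E_{\mathbf m}\,\imath_A=n\{I(\alpha)+o(1)\},\qquad
\mathbb E_{\mathbf m}\frac{W(y\mid Z_{\mathbf m'})}{W_\alpha(y\mid Z_A)}=1+o(1). \tag{10}
$$
For the second statement, the limit is $\mathbb E\sum_yW_\alpha(y\mid B_\alpha)^2/W_\alpha(y\mid B_\alpha)=1$.

Fix $\delta>0$. There are only $2^\nu=e^{o(n)}$ sets $A$. By Hoeffding's inequality and the bound on $I(\alpha)$, w.h.p. under $\mathbb P_{\mathbf m}$,
$$
\imath_A\le|A|\log M+\delta n\quad\text{for all }A .
$$
Group the terms of $L$ by their agreement set, writing $L=\sum_Ae^{\imath_A}L_A$. By (10), $\mathbb E_{\mathbf m}L_A\le M^{-|A|}e^{o(n)}$. Markov's inequality applied to $\sum_AM^{|A|}L_A$ now shows that $L\le e^{2\delta n}$ w.h.p. This is uniform in $\mathbf m$, so it also holds under $\bar{\mathbb P}$.

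Under $\bar{\mathbb P}$, the planted index gives $X_n\le\mathbb E\phi(Y,Z)+\epsilon$ w.h.p. Hence, for every $\delta>0$ and large $n$,
$$
\mathbb P_0\big\{X_n\le\mathbb E\phi(Y,Z)+\epsilon\big\}\ge\tfrac12e^{-2\delta n}.
$$
On the other hand, the bounded differences inequality gives
$$
\mathbb P_0\big(|X_n-\mathbb E_0X_n|\ge\epsilon\big)\le2e^{-c_\phi\epsilon^2n}.
$$
Choosing $2\delta<c_\phi\epsilon^2$ forces $\mathbb E_0X_n\le\mathbb E\phi(Y,Z)+2\epsilon$. This proves (9).

*Binomial loss.* Let $W$ be the logistic function of $b+\sigma[z]_{-K}^K$, with $b$ chosen so that $\mathbb EW(Z)=\pi$. Take $\phi(y,z)=\ell(y,b+\sigma[z]_{-K}^K)$, so that $\mathbb E\phi(Y,Z)=\mathbb Eh(W(Z))$.

When $K=\infty$, this expectation moves continuously from $h(\pi)$ towards 0 as $\sigma$ runs from 0 to $\infty$. Fix $\sigma$ for which it exceeds $(h(\pi)-\gamma)_+$ by a positive amount less than $\epsilon$. The same is then true for all large finite $K$, and (9) applies.

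To remove the truncation, note that the summands of $Z_{\mathbf m}$ are uniformly small. Thus $\mathbb Ee^{\pm KZ_{\mathbf m}}\le e^{K^2}$ for large $n$, and so
$$
\mathbb E\exp\{K(|Z_{\mathbf m}|-K)_+\}\le3 .
$$
Chernoff's bound and a union over the $M^\nu=e^{n(\gamma+o(1))}$ indices give, w.h.p.,
$$
\max_{\mathbf m}P_n(|Z_{\mathbf m}|-K)_+\le(\gamma+2)/K .
$$
The loss $\ell$ is 1-Lipschitz in the score. Removing the truncation and replacing $Z_{\mathbf m}$ by $\hat Z_{\mathbf m}$ therefore costs at most $\sigma(\gamma+2)/K+o_P(1)$. This is less than $\epsilon$ w.h.p. when $K$ is large.

*Training error.* Take $D(\gamma)<D'<\min(\pi,1-\pi)$. Choose $b$ so that
$$
W_0(z)=D'+(1-2D')\mathbf 1\{z>b\}
$$
satisfies $\mathbb EW_0(Z)=\pi$. Its mutual information is $h(\pi)-h(D')<\gamma$, and the rule $\mathbf 1\{Z>b\}$ has error $D'$.

Replace $W_0$ by a continuous function with the same mean and range that differs from it only near $b$. Replace the 0-1 loss by a bounded Lipschitz majorant $\phi$ that differs from it only near $b$. For sufficiently small neighbourhoods, (9) applies and $\mathbb E\phi(Y,Z)\le D'+\epsilon$. The Lipschitz property again allows $Z_{\mathbf m}$ to be replaced by $\hat Z_{\mathbf m}$. Letting $D'\downarrow D(\gamma)$ completes the proof. ∎

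The last lemma controls sums of functions supported on short intervals. It is uniform over the functions, so it applies even when they are computed from the labels.

**Lemma 8.** *Let $\mathcal J$ be a family of $N$ subintervals of $(0,1)$, each satisfying $n|J|\ge\log(2N)$. Consider all functions*
$$
R(u)=\sum_{j=1}^pw_j\Big(r_j(u_j)-\int r_j\Big),\qquad\sum_jw_j^2|J_j|\le1,
$$
*where $r_j$ vanishes outside some $J_j\in\mathcal J$, is bounded by 1 in absolute value, and has total variation at most 2. For a uniform sample on $(0,1)^p$,*
$$
\mathbb E\sup_RP_n|R|\le1+C\sqrt{p\log(2N)/n},
$$
*with an absolute constant $C$.*

*Proof.* Independence gives $P|R|\le1$. Let $\varepsilon_i$ be independent random signs. Symmetrization, contraction and the Cauchy–Schwarz inequality give
$$
\mathbb E\sup_R(P_n-P)|R|\le\frac2n\Big(\sum_j\mathbb EY_j^2\Big)^{1/2},
$$
where
$$
Y_j=\max_{J\in\mathcal J}|J|^{-1/2}\sup_r\Big|\sum_i\varepsilon_i\Big(r(u_{ij})-\int r\Big)\Big| .
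$$

Order the $n_J$ values $u_{ij}$ that fall in $J$. Let $\mu_J$ be the largest absolute partial sum of their signs. Summation by parts bounds the inner supremum by $3\mu_J+|J|\,|\sum_i\varepsilon_i|$.

Given the inputs, $\Pr(\mu_J>t\sqrt{n_J})\le2e^{-t^2/2}$. Consequently,
$$
\mathbb EY_j^2\le Cn+C\log(2N)\,\mathbb E\max_J\frac{n_J}{|J|}.
$$
Put $\lambda=\log(2N)$. Since $\lambda\le n|J|$, the binomial moment generating function gives $\mathbb E\exp\{\lambda n_J/(n|J|)\}\le e^{2\lambda}$. It follows that $\mathbb E\max_Jn_J/|J|\le3n$. Hence $\mathbb EY_j^2\le Cn\log(2N)$, which proves the lemma. ∎

## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proceedings of FOCS 2008*, 793–802.

Berrettini, M., Hennig, C., and Viroli, C. (2024). The quantile-based classifier with variable-wise parameters. arXiv:2404.13589.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

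Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48:27–42.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, 23:143–155.

Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 9:290–308.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, 81:171–175.

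Gao, C., Han, F., and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Annals of Statistics*, 48:629–654.

Hall, P., Titterington, D. M., and Xue, J.-H. (2009). Median-based classifiers for high-dimensional data. *Journal of the American Statistical Association*, 104:1597–1608.

Hennig, C. and Viroli, C. (2016). Quantile-based classifiers. *Biometrika*, 103:435–446.

Lai, Y. and McLeod, I. (2019). Ensemble quantile classifier. arXiv:1910.12960.

Luneau, C., Macris, N., and Barbier, J. (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

Miller, R. and Siegmund, D. (1982). Maximally selected chi square statistics. *Biometrics*, 38:1011–1016.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16:180–209.

Venkataramanan, R. and Tatikonda, S. (2017). The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Transactions on Information Theory*, 63:5228–5243.

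Xu, Y., Ohzeki, M., and Kabashima, Y. (2025). Storage capacity of perceptron with variable selection. arXiv:2512.01861.
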